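# Neuro-Relational Programs: Capturing TC⁰ over Databases with Numerical Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuro-Relational Programs (NRPs) query databases whose facts carry numerical vectors. Soeteman et al. proved that NRPs with ReLU networks capture uniform TC⁰ over ordered databases without embeddings, and fall strictly short once embeddings are present. We give exact characterizations for databases with embeddings. Over ordered databases with $n$ elements and dyadic weights of $b(n)$ bits, ReLU programs capture TC⁰ if and only if $b(n)=O(\log n)$. One additional bounded Lipschitz activation moves this threshold to exactly $n^{O(1)}$. Both capturing results follow from characterizations that hold for real-valued embeddings. Four fixed activations capture TC⁰ with no bound on precision, including queries that output embeddings. With product aggregation they capture first-order logic with counting, without any order, and no choice of activations achieves this with sum aggregation alone. For arbitrary fractions in lowest terms, some choice of activations captures TC⁰ if and only if integer gcd is in uniform TC⁰.

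## 1 Introduction

Learning over a relational database involves two kinds of data: tuples, and the numerical vectors attached to them. The Neuro-Relational Programs (NRPs) of Soeteman, ten Cate, Funk, Kimelfeld, Lutz and Schönherr [14] process both with the same rules. The main result of [14] identifies NRPs that use ReLU networks with a logic FOCQ and determines its complexity. Over ordered *classical* databases, which have no embeddings, these programs capture uniform TC⁰. Over ordered databases with rational embeddings they compute a proper subclass of it [14, Corollaries 6.5 and 6.6].

The capturing theorem thus excludes the inputs for which the language was designed. It also requires an order, and it covers only queries that return plain tuples. An extension to queries that return embeddings is anticipated in [14] but not proved.

We remove these three restrictions and identify what the language needs in each case. Write $n$ for the number of database elements. We show the following.

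- *ReLU programs* on polynomially bounded real embeddings compute, with inverse-polynomial margin, exactly the queries decidable in TC⁰ from $O(\log n)$-bit approximations. With *one more Lipschitz activation*, the same holds at exponential scale, with $n^{O(1)}$ bits (Section 4).
- On dyadic embeddings, these two languages capture TC⁰ *if and only if* the precision is $O(\log n)$ and $n^{O(1)}$, respectively (Section 5).
- *Four fixed activations* capture TC⁰ over all ordered databases with dyadic embeddings, for both kinds of queries. With *product aggregation* they capture the counting logic FO+C, with or without an order (Section 6).

The lower bounds in Sections 5 and 6 show that extending the language is unavoidable. Our results for unbounded precision concern dyadic numbers, that is, finite binary expansions. We do not obtain an unconditional capturing theorem for arbitrary fractions in lowest terms. Theorem 6.4 shows that one exists precisely if integer gcd is in uniform TC⁰, which is an open problem.

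The work [14] answered a question about the Lara framework [2], which asks for a query language with arithmetic and order that characterizes a parallel complexity class. That answer concerns tables without numerical values. Our results extend it to tables with such values.

## 2 Related Work

*Logics for weighted structures.* These logics go back to Grädel and Gurevich [5]. The logic FO(SUM), which has summation and division, has data complexity in uniform TC⁰ [7, Theorem 3.9]. Our Lemma 4.1 gives a converse for rational-valued functions on ordered Boolean structures. Grohe et al. [8] capture polynomial-time model-agnostic queries on neural networks, assuming polynomially bounded reduced weights. Barlag and Vollmer [3] characterize constant-depth circuits that treat reals as atomic values. Our circuits may inspect every bit of a weight.

*Descriptive complexity of graph learning.* Grohe [6] represents dyadic features by bit predicates in FO+C and evaluates piecewise linear graph neural networks in that logic. Schönherr et al. [12] do so for deep homomorphism networks. We use the same kind of representation. The converse results in [6] concern non-uniform families of networks, whereas ours concern a single program.

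*Arithmetic in TC⁰.* We rely on the circuits of Hesse, Allender and Barrington [9]. The identity that writes $u/M$ as a sum of fractions with small prime denominators is standard in that literature. Section 6 uses Volkov's finite basis for the TC⁰ functions on integers [15], and the classical device, also used there, of storing a table in one integer.

*Computation with integer division.* Just, Meyer auf der Heide and Wigderson [10] analyze computations with integer division by restricting them to arithmetic progressions. Our lower bounds for the floor function adapt this method to constant depth.

*Approximation by neural networks.* Periodic activations and the floor function are used for digit extraction in [16, 13]. Lu et al. [11] combine shifted copies of a network to repair errors near grid boundaries. Our voting argument in Section 4 is a variant of that idea.

## 3 Neuro-Relational Programs with Additional Activations

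We recall the definitions of [14]. An *e-fact* $R(\mathbf a)\langle\mathbf e\rangle$ is a fact $R(\mathbf a)$ with an embedding $\mathbf e\in\mathbb R^d$, where $d\ge0$ depends only on $R$. An *e-database* $D$ is a finite set of e-facts with one embedding per fact. The entries of its embeddings are its *weights*. We write $n$ for the size of its active domain and assume $n\ge2$ throughout. It is *ordered* if a designated relation is a linear order on that domain. It is *rational* if all weights are rational, and *dyadic* if all have the form $p/2^k$.

*Programs.* An NRP is a non-recursive sequence of rules, each producing a new relation.

1. A *conjunction rule* multiplies the embeddings of the body atoms coordinatewise for each match, treating missing coordinates as $1$. It then sums over the matches with the same head tuple.
2. A *disjunction rule* forms a union and adds the embeddings of equal tuples.
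3. A *transformation rule* applies a function to each embedding of a relation.

In an NRP *with product aggregation*, a conjunction rule may instead take the coordinatewise product over the matches. We allow this only where stated.

*Queries.* A *flat query* returns a set of tuples over the active domain. A *total embedded query* returns an embedding for every such tuple. A *simply-gated* NRP computes a flat query by keeping those tuples of its last relation whose embedding satisfies a fixed Boolean combination of conditions $e_i>0$. Flat queries are always computed in this way.

*Activations.* Let $\Gamma$ be a set of functions $\mathbb R^r\to\mathbb R$. An NRP is *$\Gamma$-based* if its transformations are feedforward networks with rational parameters and activations in $\Gamma\cup\{\mathrm{ReLU}\}$. The programs of [14, Section 6] are the $\emptyset$-based ones. We use the following activations:

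- $\mathrm{fl}(z)=\lfloor z\rfloor$;
- $\mathrm{inv}(z)=1/z$, with $\mathrm{inv}(0)=0$;
- $\chi(z)=\min(1,z^2)\cdot\operatorname{dist}(1/z,\mathbb Z)$, with $\chi(0)=0$;
- $\mathrm{and}(z,z')$, the bitwise conjunction of the two's complement expansions of dyadic $z,z'$, and $0$ if either is not dyadic;
- $\mathrm{sm}(z)=2^{\lfloor\log_2z\rfloor^2}$ for $z\ge1$, and $1$ otherwise.

The function $\chi$ is bounded and $2$-Lipschitz, and $\chi(z)=1/z$ for $z\ge2$. Hence $\{\chi\}$-based programs, like ReLU programs, are continuous and almost everywhere differentiable. We put $\Gamma_*=\{\mathrm{fl},\mathrm{inv},\mathrm{and},\mathrm{sm}\}$.

*The logic.* The atomic terms of FOCQ are the rational constants, the indicators of $x=y$ and of $R(\mathbf x)$, and the *weight functions* $w(\mathbf x)$. A weight function gives one embedding coordinate of a relation and is $0$ on absent tuples. Terms are closed under $+$, $\cdot$, $\max$ and $\sum_{\mathbf x}$. Formulas are Boolean combinations of inequalities $\theta>\theta'$. The logic FOCQ$[\Gamma]$ also allows members of $\Gamma$ to be applied to terms. Note that $\chi$ is expressible with $\mathrm{fl}$ and $\mathrm{inv}$.

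**Lemma 3.1.** *$\Gamma$-based NRPs compute exactly the flat queries defined by FOCQ$[\Gamma]$ formulas and the total embedded queries defined by tuples of FOCQ$[\Gamma]$ terms. The same holds when product aggregation is added to programs and $\prod_{\mathbf x}$ is added to terms.*

*Complexity.* TC⁰ always means dlogtime-uniform TC⁰, and FTC⁰ is its function class. FTC⁰ is closed under composition and polynomially many parallel applications. It contains integer division and iterated addition and multiplication [9]. On ordered Boolean structures, the flat queries in TC⁰ are exactly those definable in FO+C, and exactly those definable in FOCQ [4; 14, Theorem 6.3].

The *precision* of a rational e-database is the least $m\ge1$ such that every weight $p/q$, in lowest terms, has $|p|,q<2^m$. As in [14], the code of an ordered rational e-database gives $n$ and $m$ in unary and then lists all facts and weights, in lowest terms.

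A query is *in TC⁰ over* a class $\mathcal K$ if an FTC⁰ function maps the code of each $D\in\mathcal K$ and each tuple to the answer for that tuple. Output fractions need not be reduced. Nothing is required on other strings. In particular, circuits need not test whether input fractions are reduced.

A class of programs *captures TC⁰ over $\mathcal K$* if, for every schema, it computes over $\mathcal K$ exactly the flat queries in TC⁰. It *fully captures* TC⁰ if this also holds for total embedded queries.

**Lemma 3.2.** *Suppose every member of $\Gamma$ is computable in FTC⁰ on fractions that need not be reduced. Then all queries computed by $\Gamma$-based NRPs, even with product aggregation, are in TC⁰ over ordered rational e-databases. The hypothesis holds for $\Gamma_*\cup\{\chi\}$.*

All proofs are in the appendix.

## 4 Real-Valued Embeddings

On classical databases, ReLU programs produce only polynomially bounded numbers with bounded denominators. Reciprocals of numbers at least $2$ already suffice to produce exponentially small numbers exactly.

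**Lemma 4.1.** *Let $f\in$ FTC⁰ map ordered Boolean structures with a tuple of elements to rational numbers. Then $f$ is defined by an FOCQ$[\mathrm{inv}]$ term. If its values lie in $[0,1]$, it is also defined by an FOCQ$[\chi]$ term.*

The proof uses Chinese remaindering to obtain the required number by cancellation in a sum of fractions with small denominators.

A *scale* is one of the families $\mathsf{poly}=\{n^c\}$ and $\mathsf{exp}=\{2^{n^c}\}$, where $c$ ranges over positive integers. Fix a scale $\mathcal B$, a class $\mathcal K$ of ordered e-databases with real weights, and a flat query $\mathcal Q$.

- $\mathcal K$ is *$\mathcal B$-bounded* if, for some $B\in\mathcal B$, all weights have absolute value below $B(n)$.
- $\mathcal Q$ is *$\mathcal B$-robustly in TC⁰* if there are $B\in\mathcal B$ and a query $\mathcal Q'$, in TC⁰ over ordered rational e-databases, with the following property. If $D\in\mathcal K$ and a rational $D'$ arises from $D$ by changing each weight by at most $1/B(n)$, then $\mathcal Q'(D')=\mathcal Q(D)$.
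- A program computes $\mathcal Q$ *with $\mathcal B$-margin* if, for some $B\in\mathcal B$ and all $D\in\mathcal K$, it assigns a value at least $1/B(n)$ to every answer and at most $-1/B(n)$ to every other tuple.

**Theorem 4.2.** *Let $(\Gamma,\mathcal B)$ be $(\emptyset,\mathsf{poly})$ or $(\{\chi\},\mathsf{exp})$. Over every $\mathcal B$-bounded class of ordered e-databases with real weights, and for every flat query $\mathcal Q$:*

$$\mathcal Q\text{ is }\mathcal B\text{-robustly in TC}^0\quad\text{iff}\quad\mathcal Q\text{ is computed by a }\Gamma\text{-based NRP with }\mathcal B\text{-margin}.$$

A continuous program cannot round all real weights correctly. We therefore round with respect to polynomially many shifted grids, run the circuit on each result, and take a majority vote. With $\chi$, the extracted digits appear multiplied by an exponentially small factor $\varepsilon$. The whole circuit is then simulated with truth values $0$ and $\varepsilon$.

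## 5 Precision Thresholds

For a function $b:\mathbb N\to\mathbb N_{\ge1}$, let $\mathcal K_b$ be the class of ordered dyadic e-databases of precision at most $b(n)$. The next theorem makes no assumption about margins.

**Theorem 5.1.**

1. *If $\Gamma$ is $\emptyset$, $\{\mathrm{fl}\}$ or $\{\mathrm{inv}\}$, then $\Gamma$-based NRPs capture TC⁰ over $\mathcal K_b$ iff $b(n)=O(\log n)$.*
2. *If $\Gamma$ is $\{\chi\}$ or $\{\mathrm{fl},\mathrm{inv}\}$, then $\Gamma$-based NRPs capture TC⁰ over $\mathcal K_b$ iff $b(n)\le n^{O(1)}$.*

*In both cases, if capturing holds and $\mathrm{inv}\in\Gamma$, then the programs fully capture TC⁰.*

Corollary 6.5 of [14] is the special case of (1) with $\Gamma=\emptyset$ and no embeddings. The last assertion supplies the extension to embedded queries. ReLU alone cannot give full capturing, because it cannot output $1/n$.

One query witnesses all the lower bounds. Its schema has the order and one zero-ary relation with a single weight. The query $\mathcal Q_{\mathrm{odd}}$ asks whether the numerator of this weight has an odd number of ones in binary. It is in TC⁰.

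## 6 Unbounded Precision and Unordered Databases

### 6.1 Neuro-Relational Programs and FO+C

We interpret FO+C on a dyadic e-database of precision $m$, which need not be ordered. There are element variables $x$ and number variables $y$. The latter range over $\{0,\dots,N-1\}$, where $N=(n+m)^c$ and the constant $c\ge1$ is part of the formula. This is the usual normal form for bounded counting (see [14, Appendix F]). The syntax is

$$\begin{aligned}
\theta&::=0\mid1\mid m\mid y\mid\theta+\theta'\mid\theta\cdot\theta'\mid\#(\mathbf x,\mathbf y).\varphi,\\
\varphi&::=R(\mathbf x)\mid x=x'\mid \mathrm{neg}_w(\mathbf x)\mid\mathrm{num}_w(\mathbf x,y)\mid\mathrm{den}_w(\mathbf x,y)\mid\theta\le\theta'\mid\neg\varphi\mid\varphi\wedge\varphi'.
\end{aligned}$$

Here $\#$ counts satisfying assignments. The three atoms for a weight function $w$ give the sign of $w(\mathbf x)$ and bit $y$ of its reduced numerator and denominator.

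A family of bit strings $s(\mathbf a)$ is *definable* if its length is given by a closed term and its bits by a formula $\varphi(\mathbf x,y)$. A total embedded query is *FO+C-definable* if each coordinate is a fraction with definable sign, numerator and denominator. Leading zeros are allowed.

**Theorem 6.1.** *Over all dyadic e-databases, for every flat or total embedded query $\mathcal Q$:*

$$\mathcal Q\text{ is FO+C-definable}\quad\text{iff}\quad\mathcal Q\text{ is computed by a }\Gamma_*\text{-based NRP with product aggregation}.$$

The proof stores the values of an expression under all assignments to its number variables in one embedding entry. Sum aggregation then counts elements for all these assignments at once. Product aggregation is needed only to produce $2^n$. On ordered inputs Lemma 4.1 produces this number, which yields the following.

**Corollary 6.2.** *$\Gamma_*$-based NRPs, with sum aggregation only, fully capture TC⁰ over the class of all ordered dyadic e-databases.*

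### 6.2 Necessity of the Assumptions

Corollary 6.2 needs a discontinuous activation, and Theorem 6.1 needs an aggregation other than sum.

**Proposition 6.3.** *Let $\Gamma$ be any set of activations.*

1. *If all members of $\Gamma$ are continuous, then $\Gamma$-based NRPs do not capture TC⁰ over all ordered dyadic e-databases.*
2. *Over all dyadic e-databases, the flat queries computed by $\Gamma$-based NRPs with sum aggregation only do not coincide with the FO+C-definable ones.*

Finally, consider weights that are not dyadic.

**Theorem 6.4.** *The following are equivalent.*

1. *For some $\Gamma$, the $\Gamma$-based NRPs capture TC⁰ over all ordered rational e-databases.*
2. *For some finite $\Gamma$, they fully capture TC⁰ over this class.*
3. *The greatest common divisor of two binary integers is computable in FTC⁰.*

If each fraction is instead stored as two integer weights, Corollary 6.2 applies unconditionally.

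## 7 Conclusion

The correspondence between NRPs and TC⁰ extends to databases with embeddings, and the precision of the embeddings determines which activations suffice. ReLU suffices exactly up to logarithmic precision, and ReLU with $\chi$ exactly up to polynomial precision. The set $\Gamma_*$ suffices at every precision and, with product aggregation, also gives FO+C without an order. The activation $\chi$ was chosen to permit exact digit extraction, and we make no claim about its behavior in training. We leave open the corresponding thresholds for monadic and frontier-guarded programs.

## A Proofs for Section 3

The functions $\min$, $|z|$ and $\mathrm{clamp}(z)=\min(1,\max(0,z))$ are expressible in FOCQ.

**Proof of Lemma 3.1.** The case of $\Gamma=\emptyset$ with sum aggregation is [14, Theorem 6.1 and Remark 6.2]. It is derived in [14, Appendix E] from two inductive claims.

(a) The indicator and the embedding coordinates of every produced relation are terms, where coordinates are $0$ on absent tuples.

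(b) Every term is the embedding of a produced relation that contains all tuples.

We supply the new inductive cases. For (a), a transformation is a composition of term operations, and we multiply its result by the indicator of the head. Now consider a conjunction rule with product aggregation. Let $\beta(\mathbf x,\mathbf z)$ be the product of indicators stating that $\mathbf z$ is a match with head tuple $\mathbf x$. Let $o(\mathbf z)$ be a coordinate of the combined embedding. The head has indicator $\mathrm{clamp}(\sum_{\mathbf z}\beta)$, and its coordinate is this indicator times $\prod_{\mathbf z}(1-\beta+\beta o)$.

For (b), consider $\gamma(\theta_1,\dots,\theta_r)$ with $\gamma\in\Gamma$. Join the relations for the $\theta_i$ while concatenating their embeddings [14, Proposition 3.1], and then apply $\gamma$ in a transformation rule. For $\prod_{\mathbf z}\theta$, join the relation for $\theta$ with active-domain atoms for $\mathbf z$ and project out $\mathbf z$ with product aggregation. ∎

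From now on we work with terms.

**Proof of Lemma 3.2.** Evaluate each subterm on all tuples in parallel, keeping unreduced fractions. Maxima and iterated products of fractions are in FTC⁰. So are iterated sums, since

$$\sum_i\frac{p_i}{q_i}=\frac{\sum_ip_i\prod_{j\ne i}q_j}{\prod_jq_j}.$$

A term has a fixed number of subterms, which proves the first assertion.

The activations $\mathrm{fl}$, $\mathrm{inv}$, $\chi$ and $\mathrm{sm}$ are computed using integer division and bit lengths. For $\mathrm{and}$, let $k$ bound the bit lengths of both denominators. An argument $p/q$ is dyadic iff $q$ divides $2^kp$. If both are dyadic, multiply them by $2^k$, take the conjunction of the resulting integers, and divide by $2^k$. ∎

On ordered structures, we identify a tuple of $c$ elements with its lexicographic rank, an index below $n^c$.

**Lemma A.1.** *Let $f\in$ FTC⁰ map ordered Boolean structures with a tuple of elements to integers of absolute value at most $n^{O(1)}$. Then $f$ is defined by an FOCQ term.*

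*Proof.* By induction, on Boolean structures each FOCQ term takes values in $\frac1q\mathbb Z$ for a constant $q$. For a common such $q$, the inequality $\theta>\theta'$ has indicator $\mathrm{clamp}(q(\theta-\theta'))$. Hence every formula has an indicator term.

Splitting $f$ into positive and negative parts, assume $0\le f\le n^c$. The flat query $\{(\mathbf a,j):j<f(\mathbf a)\}$ is in TC⁰, so it is FOCQ-definable by [14, Theorem 6.3]. Sum its indicator over $j<n^c$. ∎

In particular, the value of an index is a term. We can also restrict an index to any range computable from $n$ in FTC⁰, by multiplying with an indicator.

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $\iota$ be $\mathrm{inv}$ or $\chi$, so that $\iota(z)=1/z$ for $z\ge2$. Suppose first that $f$ outputs $p/q$ with $0\le p\le q$. Choose $\ell=n^c$ such that always $q<2^\ell$. Let $\pi_1,\dots,\pi_\ell$ be the first $\ell$ primes and let $M$ be their product, so $M>q$. By Chebyshev's bound these primes are polynomial in $n$. Thus they and $M$ are computable in FTC⁰.

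Let $u$ be an FTC⁰-computable integer with $0\le u\le3M$. We claim that $u/M$ is a term. Let $a_j\in\{0,\dots,\pi_j-1\}$ solve

$$a_j\cdot(M/\pi_j)\equiv u\pmod{\pi_j}.$$

It can be found by trying all candidates in parallel. Then $\sum_ja_jM/\pi_j\equiv u\pmod M$. Hence $r=\sum_ja_j/\pi_j-u/M$ is an integer, and $-3\le r<\ell$. The numbers $a_j$, $\pi_j$ and $r$ are polynomially bounded and FTC⁰-computable. By Lemma A.1 they are terms, and therefore so is

$$\frac uM=\sum_ja_j\,\iota(\pi_j)-r.$$

Now put $k=\lceil2M/q\rceil$. Then $2M\le kq\le3M$ and $0\le kp\le3M$. So $p/q=(kp/M)\cdot\iota(kq/M)$ is a term.

For arbitrary $f\ge0$, apply this to $1/(1+f)$ and use $f=\mathrm{inv}(1/(1+f))-1$. A general $f$ is the difference of two nonnegative FTC⁰ functions. ∎

### B.2 Proof of Theorem 4.2

*From programs to circuits.* Let $\theta$ compute $\mathcal Q$ with margin $1/B$, where $B\in\mathcal B$ also bounds the weights. Fix the facts of a database and let the weights vary in $[-B-1,B+1]$. By induction, the values of each subterm and its Lipschitz constant in the maximum norm are bounded by a member of $\mathcal B$. Here we use that $\max$ and $\chi$ are Lipschitz, that products are binary, and that sums have $n^{O(1)}$ summands.

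Let $B'\in\mathcal B$ be the bound for $\theta$. Changing the weights by at most $1/(2BB')$ does not change the sign of $\theta$. So we may take $\mathcal Q'$ to be the query $\theta>0$, which is in TC⁰ by Lemma 3.2.

*From circuits to programs.* Choose one $B\in\mathcal B$ that bounds the weights and witnesses robustness with $\mathcal Q'$. Let $S=n^c$ be at least four times the number of pairs of a weight function and an argument tuple.

We construct a closed term $\varepsilon>0$, with $1/\varepsilon$ bounded by a member of $\mathcal B$. For each weight function $w$ we also construct a term $t_w(\mathbf x,i,s)$, where $i$ is an index and $s<S$ is a *shift*. For every $D\in\mathcal K$, at least $3S/4$ shifts will be *good*, in the following sense:

> All values $t_w(\mathbf a,i,s)/\varepsilon$ are $0$ or $1$. From these bits and the facts of $D$, a fixed FTC⁰ function computes a rational $D'$ whose weights are within $1/B$ of those of $D$.

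Below we write $w$ for $w(\mathbf x)$.

*Rounding with ReLU.* Let $\varepsilon=1$ and $u=B(w+B)\in(0,2B^2)$. For $i<2B^2$ put

$$t_w(\mathbf x,i,s)=\mathrm{clamp}(Su-Si-s).$$

This value is outside $\{0,1\}$ only if $Si+s<Su<Si+s+1$. That holds for at most one pair $(i,s)$, so each weight excludes at most one shift.

For a shift that is not excluded, $J=\sum_it_w(\mathbf x,i,s)$ equals $\lceil u-s/S\rceil$. Thus $|J-u|<1$, and $J/B-B$ is within $1/B$ of $w$. This fraction has polynomially bounded numerator and denominator, so it can be reduced in FTC⁰.

*Rounding with $\chi$.* Write $B=2^\ell$ and put

$$h=2^{-2\ell-2},\qquad\delta=h/S,\qquad\varepsilon=\delta^2,\qquad z_s=2+\frac{w+B}{4B}+s\delta\quad(0\le s\le S).$$

All $z_s$ lie in $(2,3)$. For $1\le i\le2\ell+2$, let $y_i=2^{1-i}$ and $\Delta_i(z)=\operatorname{dist}(z,y_i\mathbb Z)$. The numbers $1/(4B)$, $\delta$, $y_i$ and $\delta/y_i$ lie in $[0,1]$, so they are terms by Lemma 4.1. Hence $z_s=9/4+w/(4B)+s\delta$ is a term.

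For $z\ge2$ we have $y_i\chi(z)=y_i/z\in(0,\frac12]$, and therefore

$$\delta\,\Delta_i(z)=\frac{\delta}{y_i}\,z^2\,\chi\bigl(y_i\,\chi(z)\bigr).$$

We can thus define the term

$$t_w(\mathbf x,i,s)=\tfrac12\bigl(\delta^2+\delta\Delta_i(z_s)-\delta\Delta_i(z_s+\delta)\bigr).$$

Exclude $s$ if the open interval $(z_s,z_s+\delta)$ contains a multiple of $h$. These $S$ intervals are disjoint subsets of $(z_0,z_0+h)$, so each weight excludes at most one shift.

Suppose $s$ is not excluded. The breakpoints of $\Delta_i$ are multiples of $2^{-i}$, hence of $h$. So $\Delta_i$ is linear on $[z_s,z_s+\delta]$. Its slope is $+1$ if the $i$-th binary digit of $z_s$ after the point is $0$, and $-1$ otherwise. Thus $t_w(\mathbf x,i,s)/\varepsilon$ is exactly that digit.

These digits determine $z'=h\lfloor z_s/h\rfloor$, and $|z'-z_0|<h$. The dyadic number $4B(z'-2)-B$ is therefore within $4Bh=1/B$ of $w$.

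*Voting.* Write $T_w$ for $t_w/\varepsilon$. Apply Lemma A.1 to the Boolean function that computes $D'$ from the bits and then evaluates $\mathcal Q'$. Carrying $s$ as a parameter, we obtain an FOCQ term $\eta(\mathbf x,s)$ over the facts and the $T_w$. For every good $s$, it is the indicator of $\mathcal Q(D)$. Consequently,

$$\theta(\mathbf x)=\sum_{s<S}\bigl(2\,\mathrm{clamp}(\eta(\mathbf x,s))-1\bigr)$$

is at least $S/2\ge1$ on answers and at most $-1$ on all other tuples.

It remains to eliminate the division by $\varepsilon$. We claim that for every subterm $\zeta$ of $\theta$ there is a constant $d$ such that $\varepsilon^d\zeta$ is an FOCQ$[\Gamma]$ term. Take $d=1$ for the atoms $T_w$ and $d=0$ for the other atoms. Exponents add under products and are unchanged by $\sum$. For $+$ and $\max$, first equalize the exponents by multiplying with a power of $\varepsilon$. This is valid for $\max$ because $\varepsilon>0$.

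So some $\varepsilon^d\theta$ is a term, and it computes $\mathcal Q$ with margin $\varepsilon^d$. ∎

## C Proofs for Section 5

### C.1 The Capturing Results

Containment in TC⁰ is Lemma 3.2. For the converse, choose $e(n)\ge b(n)$ of the form $c\lceil\log_2n\rceil$ in case (1) and $n^c$ in case (2). Every weight is a multiple of $2^{-e}$ with absolute value below $2^e$. It is recovered in FTC⁰, by rounding, from any rational approximation within $2^{-e-2}$.

Hence every flat query in TC⁰ over $\mathcal K_b$ is robustly in TC⁰, at scale $\mathsf{poly}$ or $\mathsf{exp}$ respectively. Theorem 4.2 gives a term $\theta$ that is positive exactly on its answers. This also covers $\{\mathrm{fl},\mathrm{inv}\}$, which expresses $\chi$.

If $\mathrm{inv}\in\Gamma$, the indicator of this query is the term $\max(\theta,0)\cdot\mathrm{inv}(\theta)$. Now take a total embedded query in TC⁰. Its output fractions have $n^{O(1)}$ bits. Their signs and bits, indexed by tuples, form flat queries in TC⁰ and so have indicator terms. Apply Lemma 4.1 to the function that assembles a fraction from these Boolean relations, returning $0$ if the denominator is zero. Substituting the indicator terms gives the required term.

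### C.2 The Lower Bounds

Let $D_{n,t}$ be the $n$-element linear order with the single weight $t$. For $t\in\mathbb N$, it belongs to $\mathcal K_b$ iff $t<2^{b(n)}$.

**Lemma C.1.** *For every closed FOCQ$[\Gamma]$ formula $\varphi$ there is a constant $c$ such that the following hold for all $n\ge2$.*

1. *If $\Gamma=\{\mathrm{inv}\}$, there is $X\subseteq\mathbb R$ with $|X|\le n^c$ such that the truth value of $\varphi$ in $D_{n,t}$ is constant on each component of $\mathbb R\setminus X$.*
2. *If $\Gamma=\{\mathrm{fl}\}$, there is an integer $1\le M\le n^c$ such that this truth value is constant on the positive multiples of $M$.*
3. *If $\Gamma=\{\mathrm{fl},\mathrm{inv}\}$, the same holds with $M\le2^{n^c}$.*

*Proof.* Each part is an induction on terms. Implicit constants depend only on the term, and $X$ or $M$ is common to all assignments of its free variables. The step for $\max(\theta,\theta')$ fixes the sign of $\theta-\theta'$, so it also handles the inequalities of $\varphi$.

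(1) We maintain a set $X$ of $n^{O(1)}$ points with the following property. For each assignment and each component $I$ of $\mathbb R\setminus X$, the term agrees on $I$ with a quotient $f/g$ of polynomials of degree $n^{O(1)}$, where $g$ has no zero in $I$.

For addition, multiplication and $\sum$, take the union of the sets for the immediate subterms. Degrees remain polynomial. For $\mathrm{inv}$, add the zeros of all numerators that are not identically zero. There are polynomially many, over all components and assignments. For $\max$, do the same with the numerator of the difference.

(2) We maintain $M\le n^{O(1)}$ with the following property. For each assignment, the term agrees on the positive multiples of $M$ with a polynomial $f$ of constant degree. The coefficients of $f$ have absolute value $n^{O(1)}$ and lie in $\frac1q\mathbb Z$ for a constant $q$.

For addition, multiplication and $\sum$, multiply the moduli of the immediate subterms. For $\max$, the difference is zero or has a leading coefficient of absolute value at least $1/q$. By Cauchy's root bound, its sign is constant beyond a threshold $n^{O(1)}$ that is common to all assignments. Multiply $M$ by an integer above this threshold. For $\mathrm{fl}$, multiply $M$ by $q$. Then $f(t)-f(0)$ is an integer, so

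$$\lfloor f(t)\rfloor=f(t)-f(0)+\lfloor f(0)\rfloor.$$

(3) Call an integer *short* if it has $n^{O(1)}$ bits. Call an integer polynomial short if it has degree $n^{O(1)}$ and short coefficients. Sums and products of polynomially many short objects are short.

We maintain a short $M$ with the following property. For each assignment there are short $f,g$ such that, on the positive multiples $t$ of $M$, we have $g(t)\ne0$ and the term equals $f(t)/g(t)$. It suffices to treat one assignment, because we can multiply the moduli of all assignments.

Addition, multiplication and $\sum$ are immediate. By Cauchy's bound, a nonzero short polynomial has constant nonzero sign beyond a short threshold. Multiplying $M$ by such thresholds handles $\max$ and $\mathrm{inv}$.

For $\mathrm{fl}$, pseudo-division gives

$$\lambda f=hg+r,\qquad\deg r<\deg g,$$

with an integer $\lambda\ge1$ and integer polynomials $h,r$. It takes at most $\deg f+1$ steps, and each step multiplies the bound on the coefficients by a short factor depending only on $g$. So $\lambda$, $h$ and $r$ are short.

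Multiply $M$ by $\lambda$ and by sign thresholds for $g$, $r$ and $g^2-r^2$. On the positive multiples of the new modulus, $\rho(t)=r(t)/(\lambda g(t))$ has constant sign and satisfies $|\rho(t)|<1/\lambda$. Moreover $(h(t)-h(0))/\lambda$ is an integer. Therefore

$$\left\lfloor\frac{f(t)}{g(t)}\right\rfloor=\frac{h(t)-h(0)}{\lambda}+\kappa,$$

where $\kappa=\lfloor h(0)/\lambda\rfloor$ if $\rho\ge0$, and $\kappa=\lfloor(h(0)-1)/\lambda\rfloor$ if $\rho<0$. The right side is a quotient of short polynomials. ∎

Suppose now that $\varphi$ defines $\mathcal Q_{\mathrm{odd}}$ over $\mathcal K_b$.

Let $\Gamma\subseteq\{\mathrm{inv}\}$. The query distinguishes $2j$ from $2j+1$. Hence $X$ meets each of the disjoint intervals $[2j,2j+1]$ with $0\le j<2^{b(n)-1}$. This gives $2^{b(n)-1}\le n^c$.

In the other cases, take $M$ from Lemma C.1 and let $k$ be its bit length. For $j\ge k$,

$$M(2^j-1)=(M-1)2^j+\bigl((2^j-1)-(M-1)\bigr).$$

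The lower $j$ bits are the complement of the $j$-bit expansion of $M-1$. So this number has exactly $j$ ones. Taking $j=k$ and $j=k+1$ gives two positive multiples of $M$, both below $2^{2k+1}$, on which $\mathcal Q_{\mathrm{odd}}$ differs.

Since $\varphi$ does not distinguish them, $b(n)\le2k$. This is $O(\log n)$ for $\{\mathrm{fl}\}$. It is $n^{O(1)}$ for $\{\mathrm{fl},\mathrm{inv}\}$, and hence for $\{\chi\}$. This completes the proof of Theorem 5.1. ∎

## D Proofs for Section 6

### D.1 Translation from NRP to FO+C

Increasing the exponent $c$ loses no expressive power, because smaller ranges are definable. The bits of an FTC⁰ function are FO+C-definable over its input string [4]. Reading string positions as number variables gives the following closure property.

$(*)$ Applying an FTC⁰ function to definable strings yields definable strings, after padding with leading zeros.

We show by induction that each FOCQ$[\Gamma_*]$ term, possibly with $\prod$, equals a fraction with definable sign, numerator and denominator. Atomic terms are immediate. Addition, multiplication, maximum and the activations follow from $(*)$ and Lemma 3.2.

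Consider $\sum_{\mathbf z}\theta$ or $\prod_{\mathbf z}\theta$, with the other variables fixed. Let $s(\mathbf z)$ be the definable string that encodes the fraction for $\theta$. All these strings have the same length, and their lexicographic order is definable. Put

$$r_<(\mathbf z)=\#\mathbf z'.\bigl(s(\mathbf z')<s(\mathbf z)\bigr),\qquad r_\le(\mathbf z)=\#\mathbf z'.\bigl(s(\mathbf z')\le s(\mathbf z)\bigr).$$

Sort the strings, keeping multiplicities. Bit $y$ of entry $j$ of the sorted list is $1$ iff there is a $\mathbf z$ such that $r_<(\mathbf z)\le j<r_\le(\mathbf z)$ and bit $y$ of $s(\mathbf z)$ is $1$. So the concatenated list is definable without an order on the elements. By $(*)$, its sum and product are definable.

A last application of $(*)$ handles inequalities between terms.

### D.2 Translation from FO+C to NRP

We use Volkov's theorem [15, Chapter 1, Section 2]: every FTC⁰ function $\mathbb N^r\to\mathbb N$, with arguments and value in binary, is a composition of

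$$x+y,\qquad\max(x-y,0),\qquad\mathrm{and}(x,y),\qquad\lfloor x/y\rfloor,\qquad2^{\lfloor\log_2x\rfloor^2}.$$

Each of these is expressible in FOCQ$[\Gamma_*]$, under any fixed convention for zero arguments. This gives a second closure property.

$(**)$ Applying an FTC⁰ function to $\mathbb N$-valued terms yields a term.

*Reading the input.* If $w$ is an odd integer times $2^v$, with $v\in\mathbb Z$, then $\mathrm{and}(w,-w)=2^v$. The reduced denominator of a dyadic $w$, including $w=0$, is therefore the term

$$q_w=\max\bigl(1,\mathrm{inv}(\mathrm{and}(w,-w))\bigr).$$

The absolute numerator is $|w|q_w$ and the sign bit is $\mathrm{clamp}(-wq_w)$.

For an $\mathbb N$-valued term $g(\mathbf x)$, the tuples that maximize it have the indicator

$$\mu(\mathbf x)=1-\mathrm{clamp}\sum_{\mathbf x'}\mathrm{clamp}\bigl(g(\mathbf x')-g(\mathbf x)\bigr).$$

As in [7, Example 3.5], its maximum is the average $(\sum_{\mathbf x}\mu g)\cdot\mathrm{inv}(\sum_{\mathbf x}\mu)$. Hence the maximum $Z$ of $1$ and all absolute numerators and denominators is a term. Its bit length is $m$.

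Also $2^n=\prod_x2$ is a term. This is our only use of product aggregation. The pair $(2^n,Z)$ determines $n$ and $m$, and has at least $n+m$ bits.

*Simulating number variables.* Fix an FO+C formula with number variables $y_1,\dots,y_r$. Identify their assignments with the integers $j<N^r$. The values of its subexpressions are bounded by a polynomial in $N$. So for some constant $e$, with $L=eN$, they are all below $2^L$.

For a subexpression $\xi$ with free element variables $\mathbf x$, let $\xi(\mathbf x,j)$ be its value, with truth values read as $0$ and $1$. Define

$$T_\xi(\mathbf x)=\sum_{j<N^r}\xi(\mathbf x,j)\,2^{jL}.$$

This integer has $(n+m)^{O(1)}$ bits, and its blocks of $L$ bits list the values of $\xi$. We show by induction that $T_\xi$ is a term.

If $\xi$ has no proper subexpression, $T_\xi$ is an FTC⁰ function of $2^n$, $Z$ and, where relevant, an indicator, sign, numerator or denominator. For $+,\cdot,\le,\neg,\wedge$, it is an FTC⁰ function of $2^n$, $Z$ and the integers for the immediate subexpressions: operate on all blocks in parallel. In both cases $(**)$ applies.

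Let $\xi=\#(\mathbf z,\mathbf y).\psi$, and put $\xi'=\#(\mathbf y).\psi$. Each block of $T_{\xi'}$ is a sum of polynomially many blocks of $T_\psi$. Thus $T_{\xi'}$ is a term by $(**)$. By linearity,

$$T_\xi(\mathbf x)=\sum_{\mathbf z}T_{\xi'}(\mathbf x,\mathbf z).$$

This completes the induction.

Finally, $(**)$ extracts from $T_\varphi$ either the truth value of $\varphi(\mathbf x)$ or the integer whose bits are defined by $\varphi(\mathbf x,y)$. Fractions are assembled with $\mathrm{inv}$. Together with D.1, this proves Theorem 6.1. ∎

**Proof of Corollary 6.2.** The upper bound is Lemma 3.2. On ordered e-databases, the rank of an element is a counting term. So the code of the database and a tuple is a definable string. By $(*)$, every flat or total embedded query in TC⁰ is FO+C-definable. Apply the translation above, replacing $\prod_x2$ with the term for $2^n$ from Lemma 4.1. ∎

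### D.3 Proof of Proposition 6.3

(1) On $D_{2,t}$, every term is continuous in $t$. Given an inequality $\theta>\theta'$, every nonempty open interval thus has a nonempty open subinterval on which its truth value is constant. Repeating this for all inequalities of a formula gives an open interval of positive reals on which the formula is constant.

This interval contains $(4j+1)/2^k$ and $(4j+3)/2^k$ for suitable $j,k\in\mathbb N$. The query $\mathcal Q_{\mathrm{odd}}$ distinguishes these two weights, so the formula does not define it.

(2) Let $\mathcal L$ be the set of integers whose binary expansion, after the leading $1$, encodes an integer matrix $A$ and an index $i$ such that bit $i$ of the signed binary code of the permanent of $A$ is $1$. Allender proved that the permanent is not computable in uniform TC⁰ [1]. So $\mathcal L$, written in binary, is not in TC⁰.

Written in unary, $\mathcal L$ is in TC⁰. If $n$ encodes a $k\times k$ matrix, then $2^{k^2}\le n$. We can therefore examine all Boolean $k\times k$ matrices in parallel, select the permutation matrices, and sum the corresponding products.

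Let $U_n$ be the classical database with one unary relation that holds $n$ elements. The string $1^n$ is definable, so by $(*)$ an FO+C sentence holds in $U_n$ iff $n\in\mathcal L$. Suppose the two classes of queries coincide, and let $\varphi$ be an equivalent FOCQ$[\Gamma]$ formula.

We claim that for every term $\theta(\mathbf x)$ and equality type $\tau$ of $\mathbf x$, there is a variable-free term $\theta_\tau(w)$ in one zero-ary weight $w$ with the following property. On every tuple of type $\tau$ in $U_n$, the value of $\theta$ is $\theta_\tau(n)$.

Atoms become constants, and all operations other than summation are kept. Consider $\sum_z\theta$, where $\tau$ has $k$ classes. Let $\tau_i$ place $z$ in class $i$, and let $\tau_0$ place it in a new class. The required term is

$$\theta_{\tau_1}(w)+\dots+\theta_{\tau_k}(w)+(w-k)\,\theta_{\tau_0}(w).$$

This proves the claim.

Applied to $\varphi$, the claim gives an FOCQ$[\Gamma]$ formula that holds in $D_{2,t}$ iff $t\in\mathcal L$, for all integers $t\ge2$. By assumption its query is FO+C-definable. By Theorem 6.1 and Lemma 3.2, it is then in TC⁰ over ordered dyadic e-databases. But the code of $D_{2,t}$ is FTC⁰-computable from $t$ in binary. So $\mathcal L$ in binary is in TC⁰, a contradiction. ∎

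### D.4 Proof of Theorem 6.4

The implication from (2) to (1) is immediate.

*From (1) to (3).* Over the order and two zero-ary weights $w,v$, consider the query "$v\in\mathbb N$ and bit $v$ of the reduced denominator of $w$ is $1$". It is in TC⁰, because the code contains this denominator. So an FOCQ$[\Gamma]$ formula $\varphi(w,v)$ defines it.

Then $\varphi(w_1\cdot w_2,v)$ is a formula over three weights. By (1), its query is also in TC⁰. Given positive integers $a,b$, evaluate it in parallel on the two-element orders with weights

$$(w_1,w_2,v)=(a,\,1/b,\,i),$$

for all $i$ below the bit length of $b$. These weights are already in lowest terms. The answers are the bits of $b/\gcd(a,b)$, and one division gives $\gcd(a,b)$.

*From (3) to (2).* Let $\mathrm{den}(z)$ be the reduced denominator of a rational $z$, and $1$ for irrational $z$. Take $\Gamma=\Gamma_*\cup\{\mathrm{den}\}$. By (3), $\mathrm{den}$ is in FTC⁰ on unreduced fractions, so Lemma 3.2 gives the upper bound.

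Conversely, let $\mathcal Q$ be a flat or total embedded query in TC⁰ over ordered rational e-databases. Obtain $D^\sharp$ from $D$ by replacing each weight with two integer weights, its reduced numerator and denominator. The code of $D$ is FTC⁰-computable from that of $D^\sharp$. Hence some query $\mathcal Q^\sharp$, in TC⁰ over ordered dyadic e-databases, satisfies $\mathcal Q^\sharp(D^\sharp)=\mathcal Q(D)$. On other inputs, we replace any malformed output by $0$.

By Corollary 6.2, $\mathcal Q^\sharp$ is definable in FOCQ$[\Gamma_*]$. For each weight function $w$ of a relation $R$, substitute $w\cdot\mathrm{den}(w)$ and $R\cdot\mathrm{den}(w)$ for its two counterparts in $D^\sharp$. The result defines $\mathcal Q$ in FOCQ$[\Gamma]$. ∎
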